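\documentclass[aps,prx,a4paper,reprint,nofootinbib]{revtex4-2}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks]{hyperref}

\newcommand*\prob[1]{\mathbb{P}\left[{#1}\right]}
\newcommand*\expv[1]{\mathbb{E}\left[{#1}\right]}
\renewcommand*\vec\boldsymbol
\DeclareMathOperator\tr{tr}
\DeclarePairedDelimiter\abs\lvert\rvert
\DeclarePairedDelimiter\norm\lVert\rVert

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Confidence regions for quantum state tomography from a biased coin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum state reconstructed from finitely many measurements needs an error bar. De Gois and Kleinmann provided one for arbitrary measurement schemes, in the form of a sphere or an ellipsoid around the linear estimate. Their proof rests on a matrix Bernstein inequality with intrinsic dimension. A vector Bernstein inequality can take its place, but the usual Hoeffding-type shortcuts do not recover the constants. Here we give a short, self-contained proof that needs no Bernstein inequality and no variance estimate. It compares each uncentred measurement outcome with a biased coin, using the convexity of $\cosh\sqrt x$. The conclusion is also stronger: for $N$ samples, the failure probability $8\exp[-\frac12N\epsilon^2/(1+\eta\epsilon/3)]$ is replaced by $2\exp(-\frac12N\epsilon^2)$, under the same assumptions.
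\end{abstract}

\maketitle

\section{Introduction}

Before a quantum device can be trusted, the states it produces have to be checked against experiment. Tomography does this by measuring many copies of a state and inverting the observed statistics. Since the outcomes are random, so is the reconstruction, and it should come with a set $C$ of states compatible with the data. This set is a confidence region of level $1-\delta$ if
\begin{equation}
  \prob{\rho\in C(\text{data})}\ge 1-\delta
\end{equation}
for every true state $\rho$.

Several constructions are available \cite{christandl,wang,guta}; see Ref.~\cite{almeida} for a comparison. That of de Gois and Kleinmann \cite{gk} works for any measurement scheme, and the size of its regions can be read off from the column norms of a matrix. One would like the proof to be as simple as the recipe. It should (1) keep the constants, because they set the cost of the experiment, (2) use only elementary tools, and (3) work with the column norms directly, without further statistical parameters.

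The existing arguments meet some of these demands. The proof in Ref.~\cite{gk} embeds vectors into matrices and invokes a matrix Bernstein inequality with intrinsic dimension \cite{minsker,tropp}. This depends on Lieb's concavity theorem, so (2) fails. The simplest earlier route known to us that keeps the constants uses the vector inequalities of Pinelis and Sakhanenko \cite{ps,pinelis} instead. It satisfies (1) and (2), but not (3): the data are centred, and their variance and range are then tracked separately through a Bernstein estimate. Finally, the bounded differences inequality \cite{tolstikhin} and the Hoeffding inequality for zero-mean vectors \cite{pinelis,js} satisfy (2) and (3), but lose in the constants (Sec.~\ref{sec:performance}).

We give a proof with all three properties. It keeps the test function $\cosh\norm{\cdot}$ of Refs.~\cite{ps,pinelis} and uses a comparison with a coin, as in Refs.~\cite{orabona,js}. The additional idea is to leave the measurement outcome uncentred and let the bias of the coin carry its mean. The complete argument is in Apps.~\ref{ap:hoeffding} and \ref{ap:multinomial}.

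\section{State tomography and confidence regions}
\label{sec:setting}

We follow the notation of Ref.~\cite{gk}. Out of $N$ independent copies of $\rho$, a number $n_s=q_sN\ge1$ is measured with setting $s=1,\dotsc,m$. Outcome $a$ has the effect $E_{a|s}$ and the probability $p_{a|s}=\tr(E_{a|s}\rho)$. The vectors $\vec p_s$ and $\vec f_s$ list the probabilities and the observed frequencies of setting $s$, and $\vec p$ and $\vec f$ are their direct sums. If the measurement map $M\colon\rho\mapsto\vec p$ is injective on the Hermitian operators, any linear left-inverse $M^+$ gives an estimate $\hat\rho=M^+\vec f$. Its error $\rho-\hat\rho=M^+(\vec p-\vec f)$ is linear in the fluctuations of the frequencies.

This leads one to study
\begin{equation}\label{eq:delta}
  \Delta=\sum_s G_s(\vec p_s-\vec f_s)
\end{equation}
for arbitrary complex matrices $G_s$, not all zero. Let $\gamma_s=\norm{G_s}_{2,\infty}$ be the largest Euclidean norm of a column of $G_s$, and set
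\begin{equation}\label{eq:sigma}
  \sigma^2=\sum_s\frac{\gamma_s^2}{q_s},\qquad
  \eta=\frac2\sigma\max_s\frac{\gamma_s}{q_s}.
\end{equation}
The main result of Ref.~\cite{gk}, stated there in App.~A\,2\,d under the title ``Multinomial estimation'', is that for all $\epsilon>0$,
\begin{equation}\label{eq:gk}
  \prob{\norm\Delta_2\ge\epsilon\sigma}
  \le 8\exp\left[-\frac{N\epsilon^2}2\,\frac3{3+\eta\epsilon}\right].
\end{equation}
Both confidence regions of that work are instances of this bound.

\section{Constructing the confidence regions}
\label{sec:construction}

Our starting point is a vector form of Hoeffding's lemma: if $Y$ is a random vector with $\norm Y_2\le c$, then for every fixed vector $\vec z$,
\begin{equation}\label{eq:lemma-main}
  \expv{\cosh\norm{\vec z+Y}_2}
  \le e^{c^2/2}\cosh\norm{\vec z+\expv Y}_2.
\end{equation}
The reason is that the left-hand side cannot decrease when $Y$ is replaced by a coin that steps by $\pm c$ along $\vec z$ and has the same mean as $Y$ in this direction. For the coin, the claim follows from Hoeffding's scalar lemma \cite{hoeffding} (App.~\ref{ap:hoeffding}).

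Equation~\eqref{eq:lemma-main} lets us replace independent summands by their means, one at a time, at the price of a factor $e^{c^2/2}$ each. In $\sum_sG_s\vec f_s$, every sample of setting $s$ contributes one column of $G_s/n_s$, so it has $c=\gamma_s/n_s$. The squares of these numbers add up to $\sigma^2/N$, and Markov's inequality gives (App.~\ref{ap:multinomial})
\begin{equation}\label{eq:main}
  \prob{\norm\Delta_2\ge\epsilon\sigma}\le 2e^{-N\epsilon^2/2}.
\end{equation}
This implies Eq.~\eqref{eq:gk} for all values of the parameters.

Taking for $G_s$ the blocks of $M^+$ or of $MM^+$, and writing $\sigma_A$ or $\sigma_B$ for the resulting $\sigma$, we recover the sphere and the ellipsoid of Ref.~\cite{gk},
\begin{align}
  C_A&=\{\rho\mid\norm{\rho-\hat\rho}_\mathrm{HS}\le\epsilon\sigma_A\},\label{eq:ca}\\
  C_B&=\{\rho\mid\norm{M(\rho-\hat\rho)}_2\le\epsilon\sigma_B\},\label{eq:cb}
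\end{align}
where $\norm\cdot_\mathrm{HS}$ is the Hilbert--Schmidt norm. Each has confidence level $1-\delta$ already for (App.~\ref{ap:regions})
\begin{equation}\label{eq:epsilon}
  \epsilon=\sqrt{2\log(2/\delta)/N}.
\end{equation}

\section{Usage}

The estimator, the constants $\sigma_{A/B}$ and the shapes of the regions are those of Ref.~\cite{gk}. Hence the values computed there for specific measurements remain valid, and only the formula for $\epsilon$ changes. For example, the Pauli-bases measurement on $q$ qubits has $\sigma_A=5^{q/2}$ \cite{gk}, so that
\begin{equation}
  \norm{\rho-\hat\rho}_\mathrm{HS}^2\le\frac{2\cdot5^q}N\log\frac2\delta
\end{equation}
with probability at least $1-\delta$.

\section{Performance analysis}
\label{sec:performance}

We first compare the proofs. Specialised to Euclidean space, the route through Theorems~3.2 and 3.4 of Ref.~\cite{pinelis} bounds the second derivative of $\cosh\norm\cdot_2$ along lines and integrates a Taylor remainder. This produces the terms $\expv{e^{\theta\norm X_2}-1-\theta\norm X_2}$ for the centred summands $X$. These are estimated by a variance and a range, the exponent is optimised and brought into Bernstein form, and both parameters are then bounded for multinomial samples. In our proof, one application of convexity reduces the vector to a coin, the only derivative is that of a scalar function, and the exponent is a quadratic. Neither the variance nor the range of the centred summands appears.

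The two familiar shortcuts do not reach Eq.~\eqref{eq:gk}. Centring a vector of length $c$ can increase its length to almost $2c$, so the zero-mean Hoeffding inequality \cite[Theorem~3.5]{pinelis} gives only $2e^{-N\epsilon^2/8}$. Bounded differences give $\epsilon\sqrt N=1+\sqrt{2\log(1/\delta)}$, see Ref.~\cite[App.~A]{tolstikhin}. For every $\delta\le1/4$, this exceeds the value $\sqrt{2\log(8/\delta)}$ that Eq.~\eqref{eq:gk} yields as $N\to\infty$.

As for the sample cost, at equal $\epsilon$ and $\delta$ the numbers of samples required by Eqs.~\eqref{eq:main} and \eqref{eq:gk} have the ratio
\begin{equation}
  \frac{\log(2/\delta)}{\log(8/\delta)}\cdot\frac3{3+\eta\epsilon}.
\end{equation}
The first factor is about $0.68$ for $\delta=0.1$ and $0.79$ for $\delta=0.01$. It can also be obtained from Ref.~\cite{pinelis}. The second factor comes from Eq.~\eqref{eq:lemma-main} and matters only when $\eta\epsilon$ is not small. The constant $1/2$ in the exponent of Eq.~\eqref{eq:main} cannot be increased for any fixed prefactor, as the central limit theorem shows for $m=1$, $G_1=(1,-1)$ and $\vec p_1=(\frac12,\frac12)$.

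\section{Conclusions}

The confidence regions of de Gois and Kleinmann follow from the convexity of $\cosh\sqrt x$ and an inequality for a single biased coin. This derivation covers the same measurement schemes and estimators as the original one and gives smaller regions. For a given scheme, the true variance may lie well below the bound set by the column norms. A Bernstein inequality is then still useful, and App.~\ref{ap:bernstein} obtains it from the same convexity step.

\onecolumngrid
\appendix

\section{Confidence regions from a vector Hoeffding inequality}

Section~\ref{ap:hoeffding} proves Eq.~\eqref{eq:lemma-main} and the resulting tail bound. Section~\ref{ap:multinomial} applies it to multinomial samples, and Section~\ref{ap:regions} to tomography. Vectors belong to a real Euclidean space with inner product $\langle\cdot,\cdot\rangle$. This includes $\mathbb C^d$ with $\langle\vec x,\vec y\rangle=\operatorname{Re}(\vec x^\dag\vec y)$ and the Hermitian operators with $\langle A,B\rangle=\tr(AB)$.

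\subsection{Vector Hoeffding inequality}
\label{ap:hoeffding}

\begin{lemma}\label{lem:coin}
Let $\vec z$ be a fixed vector and $Y$ a random vector with $\norm Y_2\le c$. Then
\begin{equation}
  \expv{\cosh\norm{\vec z+Y}_2}\le e^{c^2/2}\cosh\norm{\vec z+\expv Y}_2.
\end{equation}
\end{lemma}

\begin{proof}
We may assume $c>0$. Write $\vec z=r\vec b$ with $r\ge0$ and a unit vector $\vec b$, and let $U=\langle\vec b,Y\rangle/c\in[-1,1]$. Then
\begin{equation}
  \norm{\vec z+Y}_2^2\le r^2+2rcU+c^2=\frac{1+U}2(r+c)^2+\frac{1-U}2(r-c)^2.
\end{equation}
The function $\cosh\sqrt x=\sum_kx^k/(2k)!$ is increasing and convex for $x\ge0$, so
\begin{equation}\label{eq:chord}
  \cosh\norm{\vec z+Y}_2\le\frac{1+U}2\cosh(r+c)+\frac{1-U}2\cosh(r-c).
\end{equation}
Let $u=\expv U$ and let $h(x)=\frac{1+u}2e^x+\frac{1-u}2e^{-x}$ be the moment generating function of a $\pm1$ coin with mean $u$. Since $h(0)=1$, $h'(0)=u$ and $(\log h)''=1-(h'/h)^2\le1$, we have $h(x)\le e^{ux+x^2/2}$ for all real $x$. Taking the expectation of Eq.~\eqref{eq:chord} therefore gives
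\begin{equation}
  \expv{\cosh\norm{\vec z+Y}_2}\le\frac{e^rh(c)+e^{-r}h(-c)}2\le e^{c^2/2}\cosh(r+uc).
\end{equation}
Finally, $\abs{r+uc}=\abs{\langle\vec b,\vec z+\expv Y\rangle}\le\norm{\vec z+\expv Y}_2$.
\end{proof}

\begin{theorem}\label{thm:hoeffding}
Let $Y_1,\dotsc,Y_N$ be independent random vectors, with arbitrary means, such that $\norm{Y_i}_2\le c_i$. Let $v=\sum_ic_i^2>0$. Then for all $t>0$,
\begin{equation}
  \prob{\norm[\Big]{\sum_i(Y_i-\expv{Y_i})}_2\ge t}\le2e^{-t^2/(2v)}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\theta=t/v$ and $S_k=\sum_{i\le k}(Y_i-\expv{Y_i})$, with $S_0=0$. Conditionally on $Y_1,\dotsc,Y_{k-1}$, apply Lemma~\ref{lem:coin} to $Y=\theta Y_k$ and $\vec z=\theta(S_{k-1}-\expv{Y_k})$. After averaging,
\begin{equation}
  \expv{\cosh\norm{\theta S_k}_2}\le e^{\theta^2c_k^2/2}\,\expv{\cosh\norm{\theta S_{k-1}}_2}.
\end{equation}
Hence $\expv{\cosh\norm{\theta S_N}_2}\le e^{\theta^2v/2}$. Markov's inequality and $\cosh x\ge e^x/2$ now give
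\begin{equation*}
  \prob{\norm{S_N}_2\ge t}\le2e^{\theta^2v/2-\theta t}=2e^{-t^2/(2v)}.\qedhere
\end{equation*}
\end{proof}

\begin{remark}
The iteration of $\cosh\norm\cdot_2$ is taken from Refs.~\cite{ps,pinelis}, and the bound on $h$ is Hoeffding's \cite{hoeffding}. Equation~\eqref{eq:chord} occurs, for a wider class of functions, in the proof of Lemma~6 of Ref.~\cite{js}, where it is derived by calculus and applied to zero-mean vectors. Orabona and P\'al \cite{orabona} reduce a Hilbert space problem to a coin under the condition $xF''(x)\ge F'(x)$, which is the convexity of $F(\sqrt x)$. What we add is to place the coin along $S_{k-1}-\expv{Y_k}$ rather than along $S_{k-1}$, and to allow it a bias. In this way the length of $Y_k-\expv{Y_k}$ never has to be bounded. For zero means, Theorem~\ref{thm:hoeffding} is contained in Theorem~3.5 of Ref.~\cite{pinelis}. We are not aware of an earlier statement for arbitrary means with the same constants.
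\end{remark}

\subsection{Hoeffding inequality for multinomial samples}
\label{ap:multinomial}

\begin{corollary}[Multinomial estimation]\label{cor:multinomial}
For $s=1,\dotsc,m$, let the count vectors $n_s\vec f_s$ be independent and multinomially distributed, with $n_s\ge1$ trials and probabilities $\vec p_s\in\mathbb R^{\ell_s}$. Let $G_s\in\mathbb C^{d\times\ell_s}$ be matrices, not all zero. Put $N=\sum_sn_s$, $q_s=n_s/N$, $\gamma_s=\norm{G_s}_{2,\infty}$ and $\sigma^2=\sum_s\gamma_s^2/q_s$. Then for all $\epsilon>0$,
\begin{equation}
  \prob{\norm[\Big]{\sum_sG_s(\vec p_s-\vec f_s)}_2\ge\epsilon\sigma}\le2e^{-N\epsilon^2/2}.
\end{equation}
In particular, Eq.~\eqref{eq:gk} holds.
\end{corollary}

\begin{proof}
Realise the counts by $N$ independent trials. If trial $i$ belongs to setting $s$ and has outcome $a$, let $Y_i$ be column $a$ of $G_s/n_s$, and let $c_i=\gamma_s/n_s$. Then $\sum_iY_i=\sum_sG_s\vec f_s$ has mean $\sum_sG_s\vec p_s$, and $v=\sum_s\gamma_s^2/n_s=\sigma^2/N$. Apply Theorem~\ref{thm:hoeffding} with $t=\epsilon\sigma$. Equation~\eqref{eq:gk} follows because $2\le8$ and $3/(3+\eta\epsilon)\le1$.
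\end{proof}

The best allocation of the samples is the one found in Ref.~\cite{gk}. By the Cauchy--Schwarz inequality, $\sigma\ge\sum_s\gamma_s$, with equality when $q_s$ is proportional to $\gamma_s$.

\subsection{Two confidence regions for quantum state tomography}
\label{ap:regions}

Split the left-inverse into blocks, $M^+\vec f=\sum_sM^+_s\vec f_s$. In Eq.~\eqref{eq:delta}, the choice $G_s=M_s^+$ gives $\Delta=\rho-\hat\rho$, and the choice $G_s=MM_s^+$ gives $\Delta=M(\rho-\hat\rho)$. By Corollary~\ref{cor:multinomial}, each of the regions \eqref{eq:ca} and \eqref{eq:cb} misses the true state with probability at most $2e^{-N\epsilon^2/2}$. This equals $\delta$ for the $\epsilon$ of Eq.~\eqref{eq:epsilon}. The value used in Ref.~\cite{gk} is
\begin{equation}
  \epsilon'=\frac6\eta\sqrt u\,(\sqrt u+\sqrt{u+1})
  \quad\text{with}\quad u=\frac{\eta^2}{18N}\log(8/\delta).
\end{equation}
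Since $\epsilon'>6\sqrt u/\eta=\sqrt{2\log(8/\delta)/N}>\epsilon$, the original regions contain ours and thus also have confidence level $1-\delta$.

\begin{remark}
Reference~\cite{gk} also merges all settings into one measurement with effects $q_sE_{a|s}$ and uses $\sigma=\norm G_{2,\infty}$, where $G$ is $M^+$ or $MM^+$ for the merged measurement. Each trial then contributes a column of $G/N$, and Theorem~\ref{thm:hoeffding} with $c_i=\sigma/N$ gives Eq.~\eqref{eq:main} again. The theorem does not require identical distributions, so this holds both when the settings are drawn independently with probabilities $q_s$ and when the numbers $n_s=q_sN$ are fixed in advance.
\end{remark}

\section{Vector Bernstein inequality}
\label{ap:bernstein}

Nothing above depends on this appendix. It shows that Eq.~\eqref{eq:chord} also yields the general vector inequality that serves as the intermediate step in Ref.~\cite{gk} (Corollary~2 there), with the prefactor $2$ in place of $8$. The statement with this prefactor is known \cite{ps,pinelis}.

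\begin{theorem}
Let $X_1,\dotsc,X_N$ be independent zero-mean random vectors, and let $\sigma,\lambda>0$ satisfy $\sum_i\expv{\norm{X_i}_2^2}\le N\sigma^2$ and $\norm{X_i}_2\le\lambda$. Then for all $\epsilon>0$,
\begin{equation}
  \prob{\norm[\Big]{\frac1N\sum_iX_i}_2\ge\epsilon\sigma}
  \le2\exp\left[-\frac{N\epsilon^2}2\,\frac3{3+\epsilon\lambda/\sigma}\right].
\end{equation}
\end{theorem}

\begin{proof}
Use Eq.~\eqref{eq:chord} for a fixed vector $Y=\vec y\ne0$ and $c=\norm{\vec y}_2$. Its right-hand side equals $\cosh r\cosh c+U\sinh r\sinh c$. Splitting $\sinh c=c+(\sinh c-c)$ and using $U\sinh r\le\cosh r$ in the second part, we find
\begin{equation}\label{eq:pointwise}
  \cosh\norm{\vec z+\vec y}_2\le(e^c-c)\cosh r+\langle\vec b,\vec y\rangle\sinh r.
\end{equation}
This also holds for $\vec y=0$. Let $\theta=\epsilon/(\sigma+\epsilon\lambda/3)$, so that $1-\theta\lambda/3=\theta\sigma/\epsilon>0$. Because $j!\ge2\cdot3^{j-2}$ for $j\ge2$,
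\begin{equation}
  e^c-c\le1+\frac{c^2}{2(1-\theta\lambda/3)}=1+\frac{\epsilon c^2}{2\theta\sigma}
  \qquad\text{for }0\le c\le\theta\lambda.
\end{equation}
Put $S_k=\sum_{i\le k}X_i$ and apply Eq.~\eqref{eq:pointwise} to $\vec z=\theta S_{k-1}$ and $\vec y=\theta X_k$. The last term has conditional mean zero given $S_{k-1}$. By induction,
\begin{equation}
  \expv{\cosh\norm{\theta S_N}_2}
  \le\prod_k\left(1+\frac{\theta\epsilon}{2\sigma}\expv{\norm{X_k}_2^2}\right)
  \le e^{\theta N\epsilon\sigma/2}.
\end{equation}
Markov's inequality gives $\prob{\norm{S_N}_2\ge N\epsilon\sigma}\le2e^{-\theta N\epsilon\sigma/2}$, which is the assertion.
\end{proof}

\end{document}
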